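# How Private Are Voting Rules When Voters Influence Each Other?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu, Xia and Zikas showed that exact election results leak only $O(n^{-1/2})$ about any one of $n$ i.i.d. votes, and left other priors open. We determine how far this guarantee extends when the votes form a pairwise Markov random field of fixed maximum degree $d\ge3$ and interaction strength at most $\beta$. The set of ballots is fixed, and each ballot keeps a conditional probability above a sufficiently small constant.

For the histogram and every nondegenerate generalized scoring rule, including STV, the worst-case leakage is $\Theta(n^{-1/2})$, $\Theta(n^{-1/6})$ or $\Theta(1)$ according as $(d-1)\tanh\beta$ is below, equal to or above $1$. Our bounds match throughout the critical window. At the threshold, the histogram's privacy curve decays as $\exp(-\Theta(n\epsilon^6))$ for $\epsilon\le1$. There, even a randomized two-candidate rule can recover leakage $O(n^{-1/2})$ only by being unreliable at margins linear in $n$.

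## 1 INTRODUCTION

Election results are published without noise, so a ballot is protected only by the observer's uncertainty about the other ballots. Liu et al. [2020] measured this protection with *distributional differential privacy (DDP)*. For i.i.d. votes with full support, the histogram has leakage $\delta=\Theta(n^{-1/2})$ at $\epsilon=0$, and $\delta=\exp(-\Omega(n\epsilon^2))$ for small positive $\epsilon$. For uniform votes, the winner under many standard rules also leaks $\Theta(n^{-1/2})$. They list priors that are not i.i.d. as an open direction.

Dependence opens a new channel. Suppose Alice tends to agree with three friends, each of whom tends to agree with two more, and so on. Alice is almost never the tie-breaker. Her part of the network may still swing the election, and then the winner is evidence about her vote. This raises the following question.

*How much influence between voters can the privacy of an exact result withstand?*

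### 1.1 OUR CONTRIBUTIONS

We let the prior be any pairwise Markov random field of maximum degree $d$ and strength at most $\beta$, in which every ballot has conditional probability at least $p$ (Definition 1). The ballot set, $d\ge 3$ and a sufficiently small $p>0$ are fixed, and $\beta$ is bounded. Put

$$\tau=(d-1)\tanh\beta-1,\qquad
\lambda_n=\begin{cases} n^{-1/2}/|\tau| & \text{if }\tau\le -n^{-1/3},\\ n^{-1/6} & \text{if }|\tau|\le n^{-1/3},\\ \sqrt\tau & \text{if }\tau\ge n^{-1/3}.\end{cases}$$

**Main Message 1: The rate $n^{-1/2}$ extends to every fixed $\tau<0$ and no further. At $\tau=0$ the exact rate is $n^{-1/6}$.**

**Theorem 3 and Corollary 1 (informal).** *Every anonymous rule that leaks $\Omega(n^{-1/2})$ under i.i.d. priors bounded away from zero has worst-case leakage $\Theta(\lambda_n)$ on networks. This covers every nondegenerate generalized scoring rule.*

**Theorems 1 and 4 (informal).** *For $\tau\le0$ and $0\le\epsilon\le1$, the best $\delta$ for the histogram is $\Theta(\lambda_n)\exp(-\Theta(n\tau^2\epsilon^2+n\epsilon^6))$.*

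**Main Message 2: For two candidates and $\tau\ge0$, neither a different rule nor added noise repairs the loss cheaply.**

**Theorem 2 (informal).** *Consider all two-candidate rules, randomized or not, that elect the majority winner with probability at least $2/3$ whenever the margin is at least $k$. For $\sqrt n\le k\le n/48$, their optimal leakage is given in Table 1.*

| | $\tau<0$ | $\tau=0$ | $\tau>0$ |
|---|---|---|---|
| Histogram, plurality, Borda, maximin, STV | $n^{-1/2}$ | $n^{-1/6}$ | $1$ |
| Best two-candidate rule reliable at margin $k$ | $1/k$ | $\min\{k^{-1/3},\sqrt n/k\}$ | $1$ |

*Table 1: Worst-case $\delta$ at $\epsilon=0$ for fixed $\beta$, up to constant factors.*

The exponent $1/6$ has a simple explanation. A critical community of $N$ voters has a margin of order $N^{3/4}$, with which a typical member has correlation about $N^{-1/4}$. The community can swing an otherwise independent electorate once $N^{3/4}\ge\sqrt n$. The worst case is therefore $N=n^{2/3}$.

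### 1.2 RELATED WORK

Privacy from adversarial uncertainty was developed by Bhaskar et al. [2011] and Bassily et al. [2013]. Grining and Klonowski [2017] treat noiseless sums of locally dependent data. Song et al. [2017] calibrate added noise to correlations. Hillebrand et al. [2026] study the margins needed under standard differential privacy.

The closest work on privacy is by Ghosh and Kleinberg [2017]. They view a differentially private mechanism as an external field on a spin system, bound inference under a Dobrushin-type condition, and exhibit a phase transition for Ising priors on trees. Their mechanisms are noisy. We study exact outputs and obtain matching rates in $n$.

For binary votes and outcomes, leakage is the absolute value of the *effect* of Häggström et al. [2006]. Kirsch [2007] studies Curie–Weiss voters, whose critical margin $n^{3/4}$ corresponds to an effect of $n^{-1/4}$. In our model $O(n^{-1/4})$ holds for the median voter (Proposition 1), but fails for the most exposed one.

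The scale $N^{3/4}$ on random regular graphs is known [Can, 2017; Prodromidis and Sly, 2026]. Recent work also studies the total influence of a spin at criticality [Chen et al., 2024; Bencs et al., 2026], and Pei [2026] proves the sharp bound $O(\sqrt n)$ for ferromagnets. Multiplying this by the histogram's sensitivity $n^{-1/2}$ per changed vote gives only the trivial leakage bound $O(1)$.

### 1.3 DISCUSSIONS

**Conceptual contributions.** To our knowledge, the rate $n^{-1/6}$, its window, the $\epsilon^6$ law and the critical trade-off in Table 1 are new. The critical examples are close to i.i.d. in that only $O(n^{2/3})$ voters have any neighbors.

**Technical contributions.** Our lower bounds plant a community whose margin has a prescribed size, uniformly in $\beta$. We then show that any rule responding to that margin exposes the community's members. The upper bounds assemble known tools: the telescoping of Weitz [2006], the nonlinear Birkhoff contraction of Cohen and Fausti [2023], and the privacy blanket of Balle et al. [2019].

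**Generality of our setting.** Interactions may differ between edges and may favor disagreement. We use the DDP definition of Liu et al., which measures everything the output reveals about a vote. For dependent votes it differs from the simulator-based definition of Bassily et al., about which we make no claim.

## 2 PRELIMINARIES

Let $\mathcal U$ be a set of $l\ge2$ ballots and let $X\in\mathcal U^n$ be a profile. Its histogram is $\mathbf{Hist}(X)=\sum_v e_{X_v}$, where $e_a$ is the unit vector of ballot $a$. A rule $\mathbf M$ maps profiles to outcomes, possibly at random. It is *anonymous* if its output law depends only on the histogram.

**Definition 1 (Network priors).** A *field* is a distribution

$$\mu(x)\propto\prod_v\phi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v)$$

with positive factors, on a simple graph of maximum degree at most $d$, such that

$$\frac{\psi_{uv}(a,b)\,\psi_{uv}(a',b')}{\psi_{uv}(a,b')\,\psi_{uv}(a',b)}\le e^{4\beta}$$

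for all edges and ballots. The class $\Delta$ consists of the fields on $n$ voters with $\mu(X_v=a\mid X_{-v})\ge p$ for all $v$, $a$ and $X_{-v}$.

For example, $\beta=0$ gives independent votes. The *Ising model* on spins $\sigma_v=\pm1$, with weight $\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v)$, is a field.

**Definition 2 (Exact DDP, after Liu et al.).** Let

$$\delta_{\mathbf M}(\epsilon)=\sup\Big[\Pr_\mu(\mathbf M(X)\in\mathcal O\mid X_i=a)-e^\epsilon\Pr_\mu(\mathbf M(X)\in\mathcal O\mid X_i=a')\Big],$$

where the supremum is over $\mu\in\Delta$, voters $i$, ballots $a,a'$ and outcome sets $\mathcal O$. This is the least $\delta$ for which $\mathbf M$ is $(\epsilon,\delta,\Delta)$-DDP. We call $\delta_{\mathbf M}(0)$ the *leakage*, and use the same word when the prior or the voter is fixed.

**Conventions.** Throughout, $d\ge3$, $0\le\beta\le\bar\beta$, $0<p\le 1/(2le^{2d\bar\beta})$, and $n$ is sufficiently large. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$ and $\Theta$, may depend on $l,d,\bar\beta,p$ and, in Section 5, on the rule. Except in Theorem 2, they do not depend on $\beta$.

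Put $\theta=\tanh\beta$ and

$$g(D)=4\operatorname{artanh}\big(\theta\tanh(D/4)\big),\qquad D\ge0 .$$

This function is concave and nondecreasing, and $0\le g(D)\le\min\{D,4\beta\}$. So for $\eta>0$ the equation $D-(d-1)g(D)=\eta$ has a unique positive root $D_\eta$, and its left side is at most $\eta$ on $[0,D_\eta]$. Define the increasing function

$$\Phi(\eta)=D_\eta+g(D_\eta)=\eta+d\,g(D_\eta).$$

**Lemma 1.** *For $0<\eta\le1$ we have $\eta\le\Phi(\eta)\le1+4d\bar\beta$ and*

$$\Phi(\eta)\asymp\begin{cases}\min\{\eta/|\tau|,\ \eta^{1/3}\}&\text{if }\tau\le0,\\ \max\{\sqrt\tau,\ \eta^{1/3}\}&\text{if }\tau\ge0.\end{cases}$$

*In particular, $\Phi(n^{-1/2})\asymp\lambda_n$.*

*Proof.* The first claim and $D_\eta\le\Phi(\eta)\le2D_\eta$ follow from the bounds on $g$. For bounded $D$ and $t=\tanh(D/4)$,

$$\theta-g'(D)=\frac{\theta(1-\theta^2)t^2}{1-\theta^2t^2}\asymp\theta D^2 .$$

Integration gives $\eta+\tau D_\eta\asymp(1+\tau)D_\eta^3$. For $\tau\ge0$ this says $D_\eta^3\asymp\eta+\tau D_\eta$. For $\tau\le0$ it gives $\eta\asymp|\tau|D_\eta+D_\eta^3$, where for $\tau<-1/2$ both sides have order $D_\eta$. Solving for $D_\eta$ proves the lemma. ∎

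## 3 DISTRIBUTIONAL DIFFERENTIAL PRIVACY ON NETWORKS

We begin with the guarantee that the later sections show to be optimal. By post-processing, it applies to every anonymous rule.

**Theorem 1 (DDP of Hist).** *We have $\delta_{\mathbf{Hist}}(0)\le C\lambda_n$. If $\tau\le0$ and $0\le\epsilon\le1$, then*

$$\delta_{\mathbf{Hist}}(\epsilon)\le C\lambda_n\exp\big(-cn(\tau^2\epsilon^2+\epsilon^6)\big).$$

Call a positive function of the profile *$\eta$-smooth* if changing one vote multiplies it by at most $e^\eta$.

**Lemma 2.** *For every field, $\eta$-smooth $F$, voter $v$ and ballots $a,a'$,*

$$\mathbb E[F\mid X_v=a]\le e^{\Phi(\eta)}\,\mathbb E[F\mid X_v=a'].$$

*Hence, for $\eta\le1$, these two conditional expectations differ by at most $C\Phi(\eta)\,\mathbb EF$.*

*Proof.* We first prove the form of the Cohen–Fausti contraction that we need. For random variables $Y\in[1,A^2]$ and $Z\in[1,B^2]$,

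$$\frac{\mathbb E[YZ]}{\mathbb EY\,\mathbb EZ}\le\Big(\frac{AB+1}{A+B}\Big)^2. \tag{1}$$

Write $\mathbb EY=1-s+sA^2$ and $\mathbb EZ=1-s'+s'B^2$, with $0\le s\le s'\le1$ by symmetry. Since $(Y-1)(B^2-Z)\ge0$, the left side of (1) is at most $(B^2(\mathbb EY-1)+\mathbb EZ)/(\mathbb EY\,\mathbb EZ)$. This is nonincreasing in $\mathbb EZ$, and at $s'=s$ it equals

$$1+\frac{s(1-s)(A^2-1)(B^2-1)}{(1-s+sA^2)(1-s+sB^2)}.$$

By Cauchy–Schwarz the denominator is at least $s(1-s)(A+B)^2$, which proves (1). For $A=e^{2\beta}$ and $B=e^{D/2}$, the right side of (1) is $e^{g(D)}$.

Let $D=D_\eta$. We prove the lemma with exponent $\eta+\deg(v)g(D)$, by induction on the number of vertices. An isolated $v$ needs only smoothness.

Otherwise let $u_1,\dots,u_r$ be the neighbors of $v$, and let $F_a$ be $F$ with $x_v$ fixed to $a$. Define a field $\nu_j$ on the graph without $v$ by substituting $x_v=a$ in the factors of the edges $vu_1,\dots,vu_j$, and $x_v=a'$ in the other edges at $v$. Then $\nu_0$ and $\nu_r$ are the conditional laws given $X_v=a'$ and $X_v=a$.

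Under $\nu_{j-1}$, put

$$Y=\psi_{vu_j}(a,X_{u_j})/\psi_{vu_j}(a',X_{u_j}),\qquad Z=\mathbb E[F_a\mid X_{u_j}].$$

The values of $Y$ lie within a factor $e^{4\beta}$. Since $u_j$ now has degree at most $d-1$, by induction the values of $Z$ lie within a factor $e^{\eta+(d-1)g(D)}=e^D$. After rescaling, (1) gives

$$\frac{\mathbb E_{\nu_j}F_a}{\mathbb E_{\nu_{j-1}}F_a}=\frac{\mathbb E[YZ]}{\mathbb EY\,\mathbb EZ}\le e^{g(D)}.$$

Multiply over $j$ and use $F_a\le e^\eta F_{a'}$. ∎

**Lemma 3.** *For any field, let $W=\sum_{i\in T}w_i(X_i)$ with $|w_i|\le1$. For $0<\eta\le1$,*

$$\mathbb E\,e^{\eta|W-\mathbb EW|/2}\le2e^{C|T|\eta\Phi(\eta)}.$$

*In particular, if $\tau=0$ then $\mathbb E|W-\mathbb EW|\le C|T|^{3/4}$.*

*Proof.* For $|h|\le\eta/2$, the function $e^{hW}$ is $\eta$-smooth. By Lemma 2, reweighting by it multiplies each single-vote probability by $1+O(\Phi(\eta))$. So the derivative of $\ln\mathbb Ee^{h(W-\mathbb EW)}$ has absolute value at most $C|T|\Phi(\eta)$. Integrate to $h=\pm\eta/2$. For the last claim take $\eta=|T|^{-3/4}$. ∎

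**Lemma 4.** *Let $R$ be the histogram of $r\ge1$ independent votes, each taking every value with probability at least $p$. For $f$ with values in $[0,1]$ and $0\le\eta\le1$,*

$$\mathbb Ef(R+e_a)\le e^\eta\,\mathbb Ef(R+e_{a'})+Cr^{-1/2}e^{-cr\eta^2}.$$

*Proof.* Assume $a\ne a'$. Generate each vote so that with probability $2p$ it is a fair coin between $a$ and $a'$. Condition on which votes are coins, say $J$ of them, and on all the other votes.

With $q_j=2^{-J}\binom Jj$, the required additive term is at most $\sum_j(q_{j-1}-e^\eta q_j)_+$. The positive terms are those with $j_0\le j\le J+1$, where $j_0>(J+1)e^\eta/(1+e^\eta)$. As in the trails technique of Liu et al., we telescope. The sum is at most

$$\sum_{j\ge j_0}(q_{j-1}-q_j)=q_{j_0-1}\le C(J+1)^{-1/2}e^{-cJ\eta^2},$$

by the standard estimate $q_j\le C(J+1)^{-1/2}e^{-c(j-J/2)^2/(J+1)}$. Finally, $\Pr(J<pr)\le e^{-pr/4}$. ∎

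*Proof of Theorem 1.* Fix $\mu$, $i$ and $\mathcal O$. Choose an independent set $I\not\ni i$ of the graph with $|I|\ge(n-1)/(d+1)$. Given the votes outside $I$, the votes in $I$ are independent. Let

$$F(x)=\Pr\big(\mathbf{Hist}(X)\in\mathcal O\mid X_v=x_v\text{ for all }v\notin I\big).$$

We claim that for $0<\eta\le1$ the function $F+\kappa$ is $\eta$-smooth, where $\kappa=Ce^{-cn\eta^2}/(\eta\sqrt n)$.

Consider changing $x_v$ for some $v\notin I$. The histogram $R$ of the at least $cn$ voters in $I$ not adjacent to $v$ keeps its law. Lemma 4 with parameter $\eta/(d+1)$ shows that $\Pr(t+R\in\mathcal O)+\kappa$ changes by a factor of at most $e^{\eta/(d+1)}$ when one vote in the histogram $t$ changes. The votes not counted in $R$ can be coupled to differ in at most $d+1$ places. This proves the claim.

Lemma 2 applied to $F+\kappa$ now gives

$$\Pr(\mathbf{Hist}\in\mathcal O\mid X_i=a)\le e^{\Phi(\eta)}\Pr(\mathbf{Hist}\in\mathcal O\mid X_i=a')+\frac{C\Phi(\eta)}{\eta\sqrt n}e^{-cn\eta^2}. \tag{2}$$

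Taking $\eta=n^{-1/2}$ proves the first statement.

For the second, take $\eta=c'(|\tau|\epsilon+\epsilon^3)$ with a small constant $c'$. If $\eta\le n^{-1/2}$, the first statement suffices. Otherwise Lemma 1 gives $\Phi(\eta)\le\epsilon$ and $\Phi(\eta)/(\eta\sqrt n)\le C\lambda_n$, and (2) applies. ∎

## 4 EXACT PRIVACY ON NETWORKS: TWO-CANDIDATE CASE

For $\mathcal U=\{\pm1\}$, call a rule *$k$-accurate* if it elects the majority winner with probability at least $2/3$ on every profile with $|\sum_vx_v|\ge k$. The rule need not be deterministic, anonymous or monotone.

**Theorem 2 (Optimal leakage at a given accuracy).** *Fix $\beta$. For $\sqrt n\le k\le n/48$, the least leakage of a $k$-accurate rule is*

- *$\Theta(1/k)$ if $\tau<0$,*
- *$\Theta(\min\{k^{-1/3},\sqrt n/k\})$ if $\tau=0$,*
- *$\Theta(1)$ if $\tau>0$.*

Together with Theorem 1, this shows that exact majority is optimal up to a constant factor among all $\sqrt n$-accurate rules. At $\tau=0$, leakage $O(n^{-1/2})$ requires $k=\Omega(n)$.

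### 4.1 OUR TOOL FOR LOWER BOUNDS: PLANTED COMMUNITIES

This subsection applies to any ballot set.

**Lemma 5 (Communities).** *There is a constant $\eta_0\in(0,1/8]$ with the following property. For each $0<\eta\le\eta_0$ there is a simple graph of maximum degree at most $d$, on an even number $N\asymp1/(\eta\Phi(\eta))$ of vertices, whose Ising model has margin $S=\sum_v\sigma_v$ satisfying*

$$\Pr(|S|\ge c/\eta)\ge\tfrac12,\qquad \mathbb E|S|^3\le C/\eta^3 .$$

We call this model an *$\eta$-community*. Note that $N\le C/\eta^2$.

*Proof.* Let $N=2\lceil1/(\eta\Phi(\eta))\rceil$, which is large when $\eta_0$ is small. The moment bound holds for every graph, by Lemma 3 and $\mathbb ES=0$. We find a graph with a large margin in three steps.

*Step 1: a random multigraph.* Give each vertex $d$ half-edges. Draw a pairing $H$ of the half-edges and spins $\sigma$ jointly, with probability

$$Q(H,\sigma)\propto\prod_{uv\in H}(1+\theta\sigma_u\sigma_v).$$

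Given $H$, the spins follow the Ising model on the multigraph $H$.

Let $w(s)=Q(S=s)$ for even $s$. Averaging over pairings with the spins fixed is the same as fixing a pairing and permuting the $dN$ half-edge spins at random. Hence

$$w(s)\propto\binom N{(N+s)/2}\binom{dN}{d(N+s)/2}^{-1}\Pr\big(Y_1+\dots+Y_{dN/2}=ds/2\big),$$

where the $Y_j$ are i.i.d., equal to $\pm1$ with probability $(1+\theta)/4$ each and to $0$ otherwise.

Put $y_0=\tanh(\Phi(\eta)/4)$. It is bounded away from $1$, and $Ny_0\asymp1/\eta$. Tilting $Y_j$ by $e^{DY_j/2}$ gives it mean

$$y=\frac{(1+\theta)t}{1+\theta t^2}=\tanh\frac{D+g(D)}4,\qquad t=\tanh(D/4).$$

As $D$ runs over $[0,D_\eta]$, this mean runs over $[0,y_0]$, and the three tilted probabilities stay bounded below. By the local central limit theorem, the tilted sum equals its mean, when that is an integer, with probability $\asymp N^{-1/2}$.

Together with Stirling's formula, this shows that for $0\le s\le Ny_0$,

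$$w(s)\asymp z\,e^{N\varphi(s/N)},\qquad\varphi=(d-1)I_1-\tfrac d2I_2 .$$

Here $z$ does not depend on $s$, and $I_1,I_2$ are the Cramér rate functions of a fair sign and of $Y_j$.

*Step 2: the margin is spread out.* We have $I_1'(y)=\operatorname{artanh}y$ and $I_2'(y)=D/2$. So on $[0,y_0]$,

$$\varphi'(y)=-\tfrac14\big(D-(d-1)g(D)\big)\ge-\eta/4 .$$

Since $\eta Ny_0\le C$, it follows that $w(s)\le Cw(s')$ for even $0\le s\le s'\le Ny_0$. Averaging over even $s'\in[Ny_0/2,Ny_0]$ and using symmetry gives $w(s)\le C\eta$ for $|s|\le Ny_0/2$. Thus, for small $\gamma>0$,

$$Q(|S|<\gamma/\eta)\le C(\gamma+\eta).$$

*Step 3: a simple graph.* Exchanging two half-edges changes at most two pairs, and so changes the weight by a factor of at most $e^{4\beta}$. Therefore, given $\sigma$ and at most one pair, two specified free half-edges are paired with probability at most $e^{4\beta}/(dN-3)$. The expected number of pairs of parallel edges is then at most $N^2d^4e^{8\beta}/(dN-3)^2\le C$.

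By Markov's inequality, some $H$ has at most $C$ such pairs and satisfies $Q(|S|<\gamma/\eta\mid H)\le C(\gamma+\eta)$. Deleting its loops does not change the Ising model. Deleting its repeated edges changes each probability by a bounded factor. Taking $\gamma$ and $\eta_0$ small finishes the proof. ∎

To *plant* a community, split $\mathcal U$ into nonempty sets $\mathcal U_+$ and $\mathcal U_-$, with uniform distributions $\pi_+$ and $\pi_-$. Each member $v$ independently draws a ballot from $\pi_{\sigma_v}$. All other voters vote independently, giving each ballot probability at least $p$. This prior is in $\Delta$, because a member's conditional ballot probabilities are at least $1/(l(1+e^{2d\beta}))\ge p$.

Let $\Gamma(s)=\Pr(\mathbf M(X)\in\mathcal O\mid S=s)$. Each spin is a fair sign, so averaging over the members gives

$$\frac1N\sum_i\Pr(\mathbf M(X)\in\mathcal O\mid\sigma_i=\pm1)=\mathbb E[(1\pm S/N)\Gamma(S)].$$

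Conditioning on $\sigma_i$ is a mixture of conditionings on $X_i$. Consequently,

$$\delta_{\mathbf M}(\epsilon)\ge(1+e^\epsilon)\,\mathbb E\big[(S/N-\tanh(\epsilon/2))\,\Gamma(S)\big]. \tag{3}$$

This bound is linear in $\Gamma$. It therefore remains true when $\Gamma$ is averaged over different plantings of the same community.

**Lemma 6 (Amplification).** *For all $c_1,C_1>0$ there are $K,c>0$ with the following property. Suppose $K/k\le\eta\le\eta_0$, and the (possibly averaged) function $\Gamma$ of a planted $\eta$-community satisfies*

$$\Gamma(s+2)-\Gamma(s)\ge\frac{c_1}k-C_1\frac{|s|+1/\eta}{k^2}$$

*for all even $s\in[-N,N-2]$. Then $\delta_{\mathbf M}(0)\ge c\,\Phi(\eta)/(k\eta)$.*

*Proof.* Use the symmetry of $S$, and sum the hypothesis over the $|S|$ steps from $-|S|$ to $|S|$:

$$2\,\mathbb E[S\Gamma(S)]=\mathbb E\big[|S|(\Gamma(|S|)-\Gamma(-|S|))\big]\ge\frac{c_1\mathbb ES^2}k-\frac{C_1(\mathbb E|S|^3+\mathbb ES^2/\eta)}{k^2}.$$

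By Lemma 5, $\mathbb ES^2\asymp\eta^{-2}$ and the right side is at least $(c-C/(k\eta))/(k\eta^2)$. Take $K$ large, divide by $N$ and apply (3). ∎

### 4.2 A FIRST APPLICATION: PROOF OF THEOREM 2

*Lower bound.* Fix a $k$-accurate rule. Let $f(t)$ be its probability of electing $+1$, averaged over the profiles with sum $t$.

Plant an $\eta$-community with $N\le n/2$ at uniformly random positions. Let the other $n'=n-N$ voters choose $+1$ independently with probability $q$. Average over $q$ uniform in $[\frac12-\alpha,\frac12+\alpha]$, where $\alpha=6k/(n'+1)\le1/4$.

Let $R_q$ and $R'_q$ be sums of $n'$ and $n'+1$ such votes. Then $\Gamma(s)$ is the average over $q$ of $\mathbb Ef(s+R_q)$, and

$$\frac{\partial}{\partial q}\mathbb Ef(s+1+R'_q)=(n'+1)\,\mathbb E[f(s+2+R_q)-f(s+R_q)].$$

Integrating over $q$,

$$\Gamma(s+2)-\Gamma(s)=\frac{\mathbb Ef(s+1+R'_{1/2+\alpha})-\mathbb Ef(s+1+R'_{1/2-\alpha})}{12k}.$$

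The sums $R'_{1/2\pm\alpha}$ have means $\pm12k$ and variance at most $n\le k^2$. If $|s+1|\le k$, Chebyshev's inequality and accuracy make the numerator at least $0.66-0.34$. It is always at least $-1$, so it is always at least $0.3-2|s+1|/k$.

Lemma 6 therefore gives leakage at least $c\,\Phi(\eta)/(k\eta)$ whenever $K/k\le\eta\le\eta_0$ and $N\le n/2$. Choose

$$\eta=\begin{cases}K/\sqrt n&\text{if }\tau<0,\\ K\max\{1/k,\,n^{-3/4}\}&\text{if }\tau=0,\\ K/k&\text{if }\tau>0.\end{cases}$$

For a large constant $K$, Lemma 1 gives $N\le n/2$ and the stated bound in each case.

*Upper bound.* Let $V=\sum_vX_v$. Elect $+1$ with probability $f(V)$, where $f(t)$ is $\frac12+\frac t{2k}$ clipped to $[0,1]$. This rule is $k$-accurate.

Fix $\mu\in\Delta$, and let $F_+,F_-$ be the positive and negative parts of $k(f(V)-f(\mathbb EV))$. One vote changes each by at most $1$, so $F_\pm+1/\eta$ are $\eta$-smooth. By Lemma 2, for $\eta\le1$ the leakage under $\mu$ is at most

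$$\frac{C\Phi(\eta)}k\Big(\min\{k,\ \mathbb E|V-\mathbb EV|\}+\frac1\eta\Big).$$

Taking $\eta=1/k$ gives $C\Phi(1/k)$. When $\tau=0$, taking $\eta=n^{-3/4}$ and using Lemma 3 also gives $C\sqrt n/k$. ∎

## 5 EXACT PRIVACY ON NETWORKS: GENERAL CASE

**Definition 3.** An anonymous rule, defined for all $n$, is *responsive* if there are $c_0,p_0>0$ such that, for all large $n$, it leaks at least $c_0/\sqrt n$ under some i.i.d. prior $\pi$ with $\min_a\pi(a)\ge p_0$. The prior may depend on $n$.

This includes every rule in the $\Theta(n^{-1/2})$ branch of the dichotomy of Liu et al.

**Theorem 3 (Exact DDP of responsive rules).** *If $\mathbf M$ is responsive and $p\le p_0/2$, then $\delta_{\mathbf M}(0)=\Theta(\lambda_n)$, uniformly in $\beta\le\bar\beta$. If $l$ is even and $\pi$ is uniform, the lower bound holds for a prior under which each single vote is exactly uniform.*

*Proof.* The upper bound follows from Theorem 1.

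For the lower bound, take $\pi$ and $\mathcal O$ witnessing responsiveness. Let $f(t)$ be the probability of an outcome in $\mathcal O$ on histogram $t$, and let $\rho(a)=\Pr_\pi(\mathbf M(X)\in\mathcal O\mid X_1=a)$. Let $\mathcal U_+$ contain the $\lfloor l/2\rfloor$ ballots with the largest $\rho$, and $\mathcal U_-$ the rest. Then

$$\mathbb E_{\pi_+}\rho-\mathbb E_{\pi_-}\rho\ge c_0/(l^2\sqrt n). \tag{4}$$

*The prior.* Plant an $\eta$-community with $\eta=K/\sqrt n$. Its members have marginal $\bar\pi=(\pi_++\pi_-)/2$. To restore the mean histogram, put $L=\lceil2/p_0\rceil$ and let $LN$ further voters use

$$\pi'=\pi+(\pi-\bar\pi)/L,$$

whose entries are at least $p_0/2$. These two groups contain $b=(L+1)N\le C/\eta^2$ voters, so $b\le n/2$ for large $K$. All remaining voters use $\pi$, and we write $R$ for their histogram. If $l$ is even and $\pi$ is uniform, then $\bar\pi=\pi'=\pi$.

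*The response to one vote varies slowly.* For a histogram $t$ of $b-1$ votes, define

$$A(t)=\mathbb E\big[f(t+e_{Y_+}+R)-f(t+e_{Y_-}+R)\big],\qquad Y_\pm\sim\pi_\pm .$$

Split $R$ into independent parts $R_1,R_2$ of at least $\lfloor n/4\rfloor$ votes each. By Lemma 4 with parameter $0$, averaging over $R_1$ and $Y_\pm$ leaves a function of $t+R_2$ bounded in absolute value by $C/\sqrt n$. Applying Lemma 4 again, to $R_2$ and a rescaling of that function, gives

$$|A(t)-A(t')|\le C\|t-t'\|_1/n. \tag{5}$$

*Amplification.* Let $T$ be the histogram of $b-1$ independent votes from $\pi$. Then $\mathbb EA(T)$ is the left side of (4).

Let $T_s$ be the histogram of independent votes, of which $(N+s)/2$ come from $\pi_+$, $(N-s)/2-1$ from $\pi_-$, and $LN$ from $\pi'$. Then $\Gamma(s+2)-\Gamma(s)=\mathbb EA(T_s)$. By the choice of $\pi'$,

$$\mathbb ET_s-\mathbb ET=\tfrac s2(\pi_+-\pi_-)+\pi-\pi_- .$$

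Each of the two histograms has expected $\ell_1$ distance at most $\sqrt{lb}$ from its mean. Hence $\mathbb E\|T_s-T\|_1\le|s|+C/\eta$.

By (4) and (5), the hypothesis of Lemma 6 holds with $k=\sqrt n$ and with $c_1,C_1$ independent of $K$. For a large constant $K$ we obtain $\delta_{\mathbf M}(0)\ge c\,\Phi(K/\sqrt n)/K=\Omega(\lambda_n)$. ∎

A *generalized scoring rule (GSR)* [Xia and Conitzer, 2008] chooses the winner from the signs of $h_j\cdot\mathbf{Hist}(X)$, for finitely many fixed nonzero vectors $h_j$. It thus also assigns a winner to each distribution on $\mathcal U$. Call it *nondegenerate* if two full-support distributions lying on none of the hyperplanes $h_j^\perp$ have different winners.

**Corollary 1.** *Every nondegenerate GSR has leakage $\Theta(\lambda_n)$, provided $p$ is below a constant depending on the rule. This includes plurality, veto, $r$-approval with $r$ less than the number of candidates, Borda, maximin, Copeland, Bucklin, ranked pairs, Schulze and STV.*

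*Proof.* Let $\pi^t$, $0\le t\le1$, be the segment between the two distributions. It meets each hyperplane at most once. So there are $t^*\in(0,1)$ and a candidate $w$ who wins just after $t^*$ and loses just before it.

At $t=t^*\pm K/\sqrt n$ we have $|h_j\cdot\pi^t|\ge cK/\sqrt n$ for all $j$. For a large constant $K$, Chebyshev's inequality shows that $n$ votes drawn from $\pi^t$ have the sign pattern of $\pi^t$ with probability at least $2/3$.

Thus $P(t)=\Pr_{\pi^t}(w\text{ wins})$ has derivative at least $\sqrt n/(6K)$ at some intermediate $t$. On the other hand,

$$P'(t)=n\sum_a\big(\pi^1(a)-\pi^0(a)\big)\Pr_{\pi^t}(w\text{ wins}\mid X_1=a),$$

which is at most $n$ times the leakage under $\pi^t$. So the rule is responsive.

Under each listed rule, every candidate wins throughout a neighborhood of the uniform distribution on the rankings that put her first. These rules are therefore nondegenerate. ∎

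At $\tau=0$, the community in Theorem 3 has $\Theta(n^{2/3})$ members. Their average leakage is $\Omega(n^{-1/6})$ and each leaks $O(n^{-1/6})$, so a constant fraction of them leak $\Omega(n^{-1/6})$. For the winner of an election, no prior in $\Delta$ exposes more voters to this extent, up to a constant factor.

**Proposition 1.** *Let $\tau=0$. For a rule with a fixed number of outcomes and any $\mu\in\Delta$, only $O(\gamma^{-4})$ voters have leakage at least $\gamma$. In particular, the median voter leaks $O(n^{-1/4})$.*

*Proof.* Some set $T$ containing a constant fraction of these voters shares a witnessing set $\mathcal O$. With witnessing ballots $a_i,a_i'$, put

$$w_i(X_i)=p\left(\frac{\mathbf 1[X_i=a_i]}{\Pr(X_i=a_i)}-\frac{\mathbf 1[X_i=a'_i]}{\Pr(X_i=a'_i)}\right),\qquad W=\sum_{i\in T}w_i(X_i).$$

Then $|w_i|\le1$ and $\mathbb EW=0$. By Lemma 3,

$$p\gamma|T|\le\mathbb E\big[W\,\mathbf 1[\mathbf M(X)\in\mathcal O]\big]\le\mathbb E|W|\le C|T|^{3/4}.\qquad∎$$

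## 6 THE PRIVACY PARAMETERS FOR POSITIVE $\epsilon$

The exponent in Theorem 1 is also optimal up to a constant factor.

**Theorem 4.** *If $\tau\le0$ and $0\le\epsilon\le1$, then*

$$\delta_{\mathbf{Hist}}(\epsilon)\ge c\lambda_n\exp\big(-Cn(\tau^2\epsilon^2+\epsilon^6)\big).$$

*Proof.* Put $\xi=|\tau|\epsilon+\epsilon^3$ and $\eta=K\max\{\xi,n^{-1/2}\}$, for a large constant $K$.

If $\eta>\eta_0$, then $\xi>\eta_0/K$ for large $n$. In this case the bound $\delta_{\mathbf{Hist}}(\epsilon)\ge l^{-n}$ suffices. It comes from uniform i.i.d. votes and the event that all votes equal $a$.

Otherwise plant an $\eta$-community for any split of $\mathcal U$. It has $N\le n/2$ members. Let the other $n'$ voters use $(\pi_++\pi_-)/2$. Their ballots determine independent fair spins, whose sum we call $R$. The histogram determines whether $S+R\ge\eta n$, so we may take

$$\Gamma(s)=\Pr(s+R\ge\eta n).$$

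For $j\ge\eta n$ in the support of $R$,

$$\frac{\Pr(R=j+2)}{\Pr(R=j)}=\frac{n'-j}{n'+j+2}\le e^{-\eta}.$$

Hence $\Gamma(-s)\le e^{-\eta s/2}\Gamma(0)\le e^{-\eta s/2}\Gamma(s)$ for even $s\ge0$. Nondecreasing functions of $|S|$ have nonnegative covariance, so Lemma 5 gives

$$2\,\mathbb E[S\Gamma(S)]\ge\mathbb E\big[\Gamma(|S|)\,|S|\,(1-e^{-\eta|S|/2})\big]\ge\frac c\eta\,\mathbb E\Gamma(|S|).$$

Thus $\mathbb E[S\Gamma(S)]/N\ge c_2\Phi(\eta)\,\mathbb E\Gamma(|S|)$, with $c_2$ independent of $K$.

Lemma 1 gives $\Phi(\eta)\ge cK^{1/3}\epsilon$, so we can fix $K$ with $c_2\Phi(\eta)\ge\epsilon$. Since $\Gamma(S)\le\Gamma(|S|)$ and $\tanh(\epsilon/2)\le\epsilon/2$, inequality (3) yields

$$\delta_{\mathbf{Hist}}(\epsilon)\ge c_2\Phi(\eta)\,\mathbb E\Gamma(|S|)\ge c\lambda_n\Gamma(0).$$

As $\eta n\le n'/4$, the standard lower bound on binomial tails gives $\Gamma(0)\ge ce^{-Cn\eta^2}$. Finally, $n\eta^2\le K^2(1+n\xi^2)$. ∎

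So at $\tau=0$, and for $\epsilon\le 1$, the histogram has $\delta=n^{-\omega(1)}$ exactly when $\epsilon=\omega((\log n/n)^{1/6})$. For independent votes the corresponding exponent is $1/2$.

## 7 SUMMARY AND FUTURE WORK

For bounded-degree pairwise priors in which every vote stays uncertain, the $n^{-1/2}$ guarantee for exact election results holds for every fixed $\beta$ with $(d-1)\tanh\beta<1$. At equality it becomes $n^{-1/6}$, and no two-candidate rule that is reliable at margin $\sqrt n$ improves on this order.

We have not optimized the dependence on the degree or on the number of candidates. Our examples come from random regular graphs, so geographic networks may have different thresholds and exponents. It also remains open whether the leading constants rank the standard rules differently at criticality than under independent votes.
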